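# On the Visibility of Corpus Enrichment in Content Creation Games

Claude

*Autonomous unpublished manuscript*

## Abstract

A search engine can stabilize competition among publishers by planting static dummy documents in its corpus. When only the top result is rewarded, the planted documents never have to be shown. We ask whether they can remain unseen when users read a page of $K$ results with decreasing attention. In the multiple-queries ranking game with a fixed ranker and many queries per publisher, they cannot. If attention strictly decreases down the page and the $n$ publishers value all queries equally, then every pure Nash equilibrium of every enriched corpus displays *at most one* real document in all but $O(n)$ queries. For general attention weights, we determine the largest exposure that publishers can retain in an $\alpha$-approximate equilibrium, for every $\alpha\ge1$, in the limit of many publishers and many queries per publisher. With publisher-specific query values bounded away from zero, and sufficiently many publishers, the bound of one real document becomes $\lceil K/2\rceil$, which is tight. Reserve thresholds, which serve the same purpose as dummy documents for a single result, do not suffer this loss.

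## 1 Introduction

Publishers edit their content in response to rankings, and the resulting competition need not settle (Kurland and Tennenholtz 2022). Nachimovsky et al. (2024) modeled publishers who divide a document of fixed length among several queries. This is a multiplayer Colonel Blotto game, and for a fixed ranker it has no pure Nash equilibrium once there are enough queries.

One response to instability is to redesign the ranker (Ben-Porat and Tennenholtz 2018; Reinman et al. 2026). Nachimovsky and Tennenholtz (2024) proposed another, *corpus enrichment*, which keeps the ranker and adds static documents. They showed that $n$ such documents stabilize a game of $n$ publishers, and that a real document wins every query. The intervention thus costs the publishers no exposure.

In their model, a static document in second place is invisible. Actual users also look at lower ranks, with diminishing attention (Craswell et al. 2008). This raises the question we study: **how much of the results page must be given to dummy documents in order to obtain stability?**

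One might hope to place the dummy documents just below the last displayed result. This works if all displayed ranks receive equal attention. If attention strictly decreases, however slowly, then with enough queries the publishers lose all but one result on almost every page. For ten results with weights $1/k$, they keep about 34% of the attention in the limit, regardless of how many documents are added and how they are designed.

The reason is that a publisher who copies a lower-ranked rival lands one position above the rival's current rank, because her own document has left its place. The same content is therefore worth more to her than to its author. Static documents cannot remove this discrepancy.

Our contributions are listed below. The impossibility results are informative when there are many queries per publisher. The constructions assume that the ranker does not saturate too early, and some assume divisibility conditions on the number of queries.

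- We find the largest exposure that publishers can keep in a pure equilibrium, up to an additive $O(n)$, for any non-increasing weights and enough publishers. We also find how many static documents are needed when the top result must be real.
- For strictly decreasing weights, we attain this exposure with an enrichment under which every best-response sequence ends within $n$ steps.
- We determine the limiting tradeoff between exposure and approximate stability in large games. An enrichment that is never displayed removes only a fraction $a_K$ of the instability, where $a_K$ is the weight of the last displayed rank relative to the first.
- With publisher-specific query values, strictly decreasing weights and enough publishers, we show that real documents can occupy at best every other rank.

The closest work is Nachimovsky and Tennenholtz (2024), whose setting is our case $K=1$. Reinman et al. (2026) reward all ranks, but consider a single query and no enrichment. Boix-Adserà, Edelman, and Jayanti (2020) construct mixed equilibria of multiplayer Blotto games with one prize per battlefield.

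The incentive to reduce one's bid to just above the next bid is the familiar source of instability in first-price position auctions (Edelman, Ostrovsky, and Schwarz 2007). Equilibria can be recovered there by allowing rank-specific bids (Dütting, Fischer, and Parkes 2013), or by passing to pacing equilibria (Afiouni and Kroer 2026). Our bounds concern unrestricted reallocations of a budget across queries, and hold for every choice of non-strategic competitors.

## 2 Model

### 2.1 Corpus-Enriched Ranking Game

We follow Nachimovsky and Tennenholtz (2024). There are $n\ge2$ publishers and $m\ge n$ queries $q_1,\dots,q_m$. A document is a vector $d\in[0,1]^m$ with $\sum_jd^j\le1$, and $d^j$ is its *value* in $q_j$. Its score in $q_j$ is $f(d^j)$. We take $f$ to be strictly increasing on $[0,p]$ and constant on $[p,1]$, for a peak $p\in(0,1]$. Truncating values at $p$ changes no score, so we assume that all values lie in $[0,p]$.

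The mediator chooses a finite collection $T$ of static documents, and the publishers choose a profile $s=(d_1,\dots,d_n)$. In each query, all documents are ranked by score. Publishers win ties against static documents, and ties among publishers are broken uniformly at random. Let $k_{ij}$ be the rank of $d_i$ in $q_j$.

### 2.2 Position Bias

The first $K$ ranks are displayed, with weights $1=a_1\ge\dots\ge a_K>0$. We set $a_0=1$, and $a_k=0$ for $k>K$. The weights are *strictly decreasing* if $a_1>\dots>a_K$. The utility of publisher $i$ and the publishers' total *exposure* are

$$U_i(s)=\mathbb E\sum_j a_{k_{ij}},\qquad X=\sum_iU_i(s),$$

where the expectation is over tie-breaking. A page has total weight $A=\sum_{k=1}^Ka_k$, so $X\le mA$.

**Definition 1.** For $\alpha\ge1$, a profile $s$ is an *$\alpha$-equilibrium* if $U_i(d,s_{-i})\le\alpha U_i(s)$ for every publisher $i$ and document $d$. A *pure equilibrium* is a $1$-equilibrium.

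**Definition 2.** The enrichment is *invisible* at $s$ if publishers hold ranks $1,\dots,K$ in every query.

## 3 Preliminaries

Our point of comparison is the following result, which our proofs do not use.

**Theorem 3.1** (Nachimovsky and Tennenholtz 2024). *If $K=1$, some $T$ with $|T|\le n$ admits a pure equilibrium at which it is invisible.*

**Notations.** Let $g_k=a_{k-1}-a_k$. Rank $k$ is a *drop rank* if $g_k>0$. The other ranks in $\{1,\dots,K\}$ are *free*. Thus rank $1$ is always free, and $K+1$ is always a drop rank. We write:

- $F$ for the number of free ranks, and $R$ for their total weight;
- $\gamma$ for the smallest positive $g_k$;
- $\kappa=1+\lfloor1/p\rfloor$, which equals $2$ for the classical ranker $p=1$;
- $B=\lfloor m/n\rfloor$.

Strictly decreasing weights have $F=R=1$.

In each query, the highest-ranked publisher is the *leader* and the other publishers are *followers*. The set of ranks held by publishers does not depend on tie-breaking.

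We will use a relaxation of the best-response problem. Given $T$ and $s$, let $u_{ij}(x)=a_{1+h}$, where $h$ counts the documents other than $d_i$ whose value in $q_j$ exceeds $x$. This is what $i$ would earn in $q_j$ from value $x$ if she won all ties. Let $V_i$ be the maximum of $\mathbb E\sum_ju_{ij}(x_j)$ over random vectors $x\in[0,p]^m$ with $\mathbb E\sum_jx_j\le1$.

**Lemma 3.2.** *For every $i$, we have $V_i\le\sup_dU_i(d,s_{-i})+\kappa$. Moreover, there is $\lambda_i\ge0$ such that*

$$V_i=\lambda_i+\sum_j\sigma_{ij},\qquad\text{where }\ \sigma_{ij}=\max_{x\in[0,p]}\big(u_{ij}(x)-\lambda_ix\big)\ge0.$$

This is the standard relaxation of the multiple-choice knapsack problem (Sinha and Zoltners 1979), adjusted for ties. All proofs appear in the appendices.

## 4 Exact Stability

### 4.1 Equilibrium

Consider the exposure that would be gained if every follower moved up one rank:

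$$\Gamma=\sum_j\ \sum_{i\text{ follower in }q_j}g_{k_{ij}}.$$

Our main lemma bounds this quantity independently of $T$.

**Lemma 4.1.** *For every $T$, every $\alpha$-equilibrium satisfies*

$$\Gamma\le\Big(\alpha-1+\min\{\alpha^2/n,\ \alpha^2-1\}\Big)X+(\alpha+2)\kappa n.$$

*In particular, every pure equilibrium has $\Gamma\le3\kappa n$.*

In the proof, each publisher considers copying the next publisher in each query. The space she saves is worth $\lambda_i$ per unit, and these rates may differ among publishers. If all savings are valued at the smallest rate, the inequalities telescope along the ranking. The one remaining term is bounded through the deviations of the publisher who has that smallest rate.

The matching construction makes the cost of reaching any rank at least proportional to its weight, even for a publisher who comes from above.

**Lemma 4.2.** *Let $p\ge1/B$. Let $S_1,\dots,S_B\subseteq\{1,\dots,K+1\}$ each contain all free ranks and have at most $n$ elements. Put*

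$$\lambda=\sum_b\sum_{k\in S_b}a_{k-1},\qquad\mu=\sum_b\sum_{k\in S_b}a_k.$$

*There are $T$ and $s$ such that every publisher has utility $\mu$ and no deviation yields more than $\lambda$.*

Together, the lemmas answer our question.

**Theorem 4.3.** *For every $T$ and every pure equilibrium, at most $3\kappa n/\gamma$ queries have a follower at a drop rank, and*

$$X\le mR+3\kappa n/\gamma.$$

*In particular, for strictly decreasing weights, all but $3\kappa n/\gamma$ queries display at most one publisher.*

*Conversely, if $n\ge F$ and $p\ge1/B$, some $T$ admits a pure equilibrium with $X=nBR>(m-n)R$.*

The upper bound on $X$ also holds if $T$ is drawn from a known distribution with finite support and the publishers do not see the draw (Remark B.1).

**Corollary 4.4.** *If an enrichment is invisible at a pure equilibrium, then $m(1-a_K)\le3\kappa n$. If $a_K=1$, $n\ge K$, $n\mid m$ and $p\ge n/m$, such an equilibrium exists.*

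The additive term of order $n/p$ cannot be dropped. Suppose $n>K$, $n\mid m$ and $p=n/((K+1)m)$. Take $T=\emptyset$, and let $K+1$ publishers tie at the peak in each query, with all budgets exhausted. A value below the peak earns nothing, and moving to another query means sharing it with more rivals. This is therefore an equilibrium with $X=mA$.

### 4.2 Number of Static Documents

Let $\Delta=K+1-F$ be the number of distinct positive weights, and let $W=1+A-R$ be their sum.

**Theorem 4.5.** *Fix the weights, $p$, and $n>F$, and let $N=\max\{\Delta,\lceil nW/R\rceil\}$.*

1. *For all sufficiently large $m$, if $T$ admits a pure equilibrium with a publisher ranked first in every query, then $|T|\ge N$.*
2. *If $nN\mid m$ and $p\ge n/m$, some $T$ of size $N$ admits such an equilibrium, with $X=mR$.*

For $K=1$ this gives $N=n$, in line with Theorem 3.1. For equal weights it gives $\lceil n/K\rceil$, and for strictly decreasing weights it gives $\max\{K,\lceil nA\rceil\}$. An arbitrarily small position bias thus raises the requirement, for large $m$, from about $n/K$ documents to about $nK$.

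### 4.3 Documents versus Thresholds

For $K=1$, Nachimovsky and Tennenholtz (2024) observe that static documents act as reserve thresholds. On a longer page the two tools differ.

Suppose the mediator adds no documents and announces thresholds $t_1\ge\dots\ge t_K$. Publishers are processed in order of score. Each receives the best vacant rank whose threshold her value meets, and is not displayed if there is none.

**Proposition 4.6.** *If $n\ge K$, $n\mid m$ and $p\ge n/m$, the thresholds $t_k=na_k/(mA)$ admit a pure equilibrium with $X=mA$.*

A threshold sets the cost of a rank without occupying one. Using it, however, means changing the ranking rule.

## 5 Best-Response Dynamics

In each step of a best-response sequence, some publisher who can improve her utility switches to a best response. For strictly decreasing weights, one document more than in Theorem 4.5 is enough for convergence.

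**Theorem 5.1.** *Let the weights be strictly decreasing, and let $N'=\max\{K,\lfloor nA\rfloor+1\}$. Suppose $nN'\mid m$ and $p\ge n/m$. There is $T$ of size $N'$ under which best responses always exist, and every best-response sequence reaches a pure equilibrium within $n$ steps. At that equilibrium, the first result in every query is a publisher's document of value $n/m$.*

The argument adapts the one that Nachimovsky and Tennenholtz (2024) give for $n\mid m$. We make the lower ranks slightly too expensive, so that a best response consists only of uncontested first places. No assumption on the choice among best responses is needed.

## 6 Approximate Stability

The mediator may tolerate some incentive to deviate in return for more real content. Lemma 4.1 suggests the rate of exchange: a follower at rank $k$ adds $a_k$ to the exposure and $g_k$ to the gains from deviating. Define

$$\Phi(\alpha)=\max\Big\{\sum_{k=1}^Ka_ky_k\ :\ y\in[0,1]^K,\ \ \sum_{k=1}^Kg_ky_k\le(\alpha-1)\sum_{k=1}^Ka_ky_k\Big\},$$

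and let

$$\delta=\min\{\alpha^2/n,\ \alpha^2-1\}+(\alpha+2)\kappa n/m.$$

**Theorem 6.1.** *For every $T$, every $\alpha$-equilibrium has $X\le m\,\Phi(\alpha+\delta)$. If $n\ge K$ and $p\ge1/B$, some $T$ admits an $\alpha$-equilibrium with $X\ge m\,\Phi(\alpha)-2nA$.*

*Hence, for fixed weights, $p$ and $\alpha$, the optimal exposure per query tends to $\Phi(\alpha)$ as $n\to\infty$ and $m/n\to\infty$.*

Note that $\Phi(1)=R$. For geometric weights $a_k=\beta^{k-1}$ and $\alpha<1/\beta$, the program gives

$$\Phi(\alpha)=\min\Big\{A,\ \frac{1-\beta}{1-\alpha\beta}\Big\}.$$

We can also quantify what an invisible enrichment achieves.

**Corollary 6.2.** *Let $n>K$, and let $s$ be an $\alpha$-equilibrium.*

1. *If $T=\emptyset$, then $\alpha+\delta\ge1+1/A$.*
2. *If $T$ is invisible at $s$, then $\alpha+\delta\ge1+(1-a_K)/A$.*

*If $n\mid m$ and $p\ge n/m$, each case is realized with $\alpha$ equal to its right-hand side.*

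For $K=1$, invisible enrichment improves the limiting factor from $2$ to $1$. For ten results with weights $1/k$, it improves the factor only from about $1.341$ to about $1.307$.

## 7 Generalized Utilities

Lemma 4.1 uses the fact that all publishers value the queries alike. We now allow

$$U_i=\mathbb E\sum_jv_{ij}\,a_{k_{ij}},\qquad v_{ij}\in[v,1],\quad v>0.$$

Differences in interest let more publishers share a page, but static documents must still separate them.

**Theorem 7.1.** *Let the weights be strictly decreasing, and put $h=\lceil K/2\rceil$ and $L=2(A+2\kappa)/(v^2a_K)$.*

1. *If $n\ge L$, then for every $T$ and every pure equilibrium, at most $L\kappa n/(v\gamma)$ queries have publishers at two consecutive ranks among $1,\dots,K+1$. Every other query displays at most $h$ publishers.*
2. *If $v\le(\gamma/2)^{2h}$, $n\ge h$, $n\mid m$ and $p\ge n/m$, there are $v_{ij}\in[v,1]$, a collection $T$ and a pure equilibrium in which every query displays $h$ publishers.*

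## 8 Discussion

With many queries per publisher, corpus enrichment provides exact stability at no cost in exposure only if all displayed ranks are equally valuable. Under position bias, the mediator must display planted content, accept approximate stability, or alter the ranking rule. If it chooses the first option, the quality of the planted documents matters to users.

Our analysis has several limitations. It concerns pure strategies, and attention that depends only on rank. The additive errors grow as $\gamma$ or $p$ shrinks. For $\alpha>1$, Theorem 6.1 is shown to be sharp only as the number of publishers grows. When $n\nmid m$, our constructions leave fewer than $n$ queries entirely to static documents. It remains open to find the tradeoff for a small number of publishers, and the least number of static documents needed at each point of it.

## A Omitted Proofs from Section 3

**Proof of Lemma 3.2.** Let $C_j$ consist of $0$ and the values in $q_j$ of the documents other than $d_i$. Rounding $x_j$ down to $C_j$ preserves $u_{ij}(x_j)$. Hence $V_i$ is the value of the linear program

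$$\max\sum_j\sum_{c\in C_j}u_{ij}(c)z_{jc}\quad\text{subject to}\quad z\ge0,\quad\sum_cz_{jc}=1\ \ \forall j,\quad\sum_{j,c}c\,z_{jc}\le1.$$

Dualizing the last constraint gives $\lambda_i$ and the stated identity. Taking $x=0$ shows that $\sigma_{ij}\ge0$.

A basic optimal solution has at most $m+1$ positive variables. So at most one query is randomized, and it uses two values. Choosing the smaller one loses at most $1$ and gives a deterministic $x$ with $\sum_jx_j\le1$.

Next, set to zero all coordinates equal to $p$. If there are none and $x\ne0$, set one positive coordinate to zero. This loses at most $\lfloor1/p\rfloor$. Now $\sum_jx_j<1$ and every $x_j<p$, so adding a small constant to every coordinate gives a valid document. In $q_j$ it strictly beats every document of value at most $x_j$, and so earns at least $u_{ij}(x_j)$. Its utility is at least $V_i-\kappa$. ∎

We record three consequences for later use. Fix an outcome of the tie-breaking, and suppose that the document at rank $k$ in $q_j$ has value $c$. Only the $k-1$ documents above it can have a larger value, and $u_{ij}$ does not count $d_i$. Therefore, for every $i$,

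$$u_{ij}(c)\ge a_k,\qquad\text{and}\qquad u_{ij}(c)\ge a_{k-1}\ \text{ if }k_{ij}<k.\tag{1}$$

By (1) and Lemma 3.2, any two publishers $i,i'$, possibly equal, satisfy

$$\sigma_{ij}+\lambda_id_{i'}^j-a_{k_{i'j}}\ge0,\qquad\mathbb E\sum_j\big(\sigma_{ij}+\lambda_id_{i'}^j-a_{k_{i'j}}\big)\le V_i-U_{i'}.\tag{2}$$

In particular, $U_{i'}\le V_i$.

In an $\alpha$-equilibrium, $V_i\le\alpha U_i+\kappa$. Some publisher $i_0$ has $U_{i_0}\le X/n$, so every $i$ has $U_i\le V_{i_0}\le\alpha X/n+\kappa$. It follows that

$$\lambda_i\le V_i\le\bar V:=\alpha^2X/n+(\alpha+1)\kappa.\tag{3}$$

## B Omitted Proofs from Section 4

**Proof of Lemma 4.1.** Let $*$ be a publisher with the smallest $\lambda_i$. Fix an outcome of the tie-breaking and define

$$\rho_{ij}=\sigma_{ij}+\lambda_id_i^j-a_{k_{ij}},\qquad e_{ij}=\sigma_{*j}+\lambda_*d_i^j-a_{k_{ij}}.$$

Both are non-negative by (2).

Let $i'$ be the next publisher after $i$ in $q_j$, and let $k=k_{i'j}$. Static documents may lie between them. By (1), $\sigma_{ij}\ge a_{k-1}-\lambda_id_{i'}^j$. Since $d_i^j\ge d_{i'}^j$ and $\lambda_i\ge\lambda_*$,

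$$\rho_{ij}\ \ge\ g_k+a_k-a_{k_{ij}}+\lambda_*\big(d_i^j-d_{i'}^j\big)\ =\ g_k+e_{ij}-e_{i'j}.$$

Let $\ell(j)$ be the lowest-ranked publisher in $q_j$. Sum over consecutive publishers and discard the leader's non-negative $e$-term:

$$\sum_{i\text{ follower in }q_j}g_{k_{ij}}\ \le\ \sum_i\rho_{ij}+e_{\ell(j)j}.\tag{4}$$

We now sum (4) over $j$ and take expectations. By (2), the first term contributes at most

$$\sum_i(V_i-U_i)\le(\alpha-1)X+\kappa n.$$

We bound the second term in two ways. First, $e_{\ell(j)j}\le\sum_ie_{ij}$. By (2) and (3), its contribution is at most

$$nV_*-X\le(\alpha^2-1)X+(\alpha+1)\kappa n.$$

Second, $d_{\ell(j)}^j\le d_*^j$ gives $e_{\ell(j)j}\le\sigma_{*j}+\lambda_*d_*^j$. So its contribution is also at most

$$V_*\le\alpha^2X/n+(\alpha+1)\kappa.$$

Combining these bounds proves the lemma. ∎

Our constructions use the following *cyclic assignment*. Split $nB$ of the queries into $B$ blocks of size $n$. Given at most $n$ roles for a block, numbered consecutively, give role $l$ in its $t$-th query to publisher $t+l \pmod n$. Each publisher then holds at most one role in each query, and holds each role exactly once in the block. All unspecified values are zero.

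**Proof of Lemma 4.2.** Put $c_k=a_{k-1}/\lambda$ for $1\le k\le K+1$. Every $S_b$ contains $1$, so $\lambda\ge B$ and $c_k\le p$.

In block $b$, assign the values $c_k$ with $k\in S_b$ cyclically to the publishers. In each query of the block, give the remaining $c_k$ to distinct static documents. In each query outside the blocks, give $c_2,\dots,c_{K+1}$ to distinct static documents. For now, each static value may be placed in a document of its own. Every publisher spends exactly $1$.

For $k\le K$, we have $c_k=c_{k+1}$ only when $k$ is free, in which case a publisher holds $c_k$. Listing the holders in order of $k$ is thus consistent with the tie-breaking rule. Among the first $K+1$ ranks of a query in block $b$, publishers therefore occupy exactly $S_b$.

The expected exposure of the holder of $c_k$ depends only on $b$ and $k$. Summed over $k\in S_b$, these expectations give $\sum_{k\in S_b}a_k$. Each publisher holds each role once, so her utility is $\mu$.

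Suppose publisher $i$ deviates and obtains rank $k\le K$ in some query with value $x$. At least $k$ other documents have value at least $c_{k+1}$ in that query, and one of them is ranked below her. Hence $x\ge c_{k+1}$, that is, $a_k\le\lambda x$. Summing over the queries bounds her utility by $\lambda$. ∎

**Proof of Theorem 4.3.** Each follower at a drop rank contributes at least $\gamma$ to $\Gamma$. By Lemma 4.1, there are at most $3\kappa n/\gamma$ such followers, counted over all queries. Each has exposure at most $1$ in its query. In any query, the leader earns at most $1$ and the followers at free ranks earn at most $R-1$ in total. This proves the upper bounds. For strictly decreasing weights, every displayed follower is at a drop rank.

For the converse, apply Lemma 4.2 with every $S_b$ equal to the set of free ranks. Then $\lambda=\mu=BR$. ∎

**Remark B.1.** Suppose $T$ is random with finite support, and publishers maximize expected utility without seeing it. The order of the publishers in a query does not depend on $T$. Fix that order, and replace $u_{ij}$, $a_{k_{ij}}$ and $g_{k_{ij}}$ by their averages over $T$. Lemma 3.2 holds with $C_j$ including all possible static values, and (1) for publishers' documents survives averaging. The proof of Lemma 4.1 then gives $\mathbb E\,\Gamma\le3\kappa n$ in a pure equilibrium, and the bound on $X$ follows as above.

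**Proof of Corollary 4.4.** Invisibility gives $\Gamma\ge m\sum_{k=2}^Kg_k=m(1-a_K)$, and Lemma 4.1 applies. If $a_K=1$, then $F=K$ and $R=A$, so the equilibrium in Theorem 4.3 has $X=mA$. ∎

**Proof of Theorem 4.5.** *Part 1.* Implicit constants here depend only on $n$, $p$ and the weights. Call a query *regular* if it has no follower at a drop rank. By Theorem 4.3, there are $m-O(1)$ regular queries.

In a regular query, the leader is at rank $1$, so no publisher holds a drop rank. Since $n>F$, some publisher is ranked below position $K+1$. All $\Delta$ drop ranks are therefore occupied by static documents, and $|T|\ge\Delta$.

Fix $i$ and sum the second inequality of (2) over $i'$. By (3), the total is at most $nV_i-X\le2\kappa n$. All terms are non-negative. In a regular query, some $i'$ has $a_{k_{i'j}}=0$, and her term is at least $\sigma_{ij}$. Summing also over $i$, we obtain

$$\sum_i\ \sum_{j\text{ regular}}\sigma_{ij}\le2\kappa n^2.$$

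Fix an outcome of the tie-breaking. In a regular query $q_j$ with leader $i$, let $c_{kj}$ be the value at rank $k$. By (1) and $a_0=a_1$, we have $u_{ij}(c_{kj})\ge a_{k-1}$ for $1\le k\le K+1$. Thus

$$\bar Vc_{kj}\ge\lambda_ic_{kj}\ge a_{k-1}-\sigma_{ij}.$$

All values in the corpus sum to at most $n+|T|$. Summing over $k$ and regular $j$ therefore gives

$$\bar V\,(n+|T|)\ge(1+A)m-O(1).$$

By (3) and Theorem 4.3, $\bar V\le mR/n+O(1)$. Hence

$$|T|\ge\frac{n(1+A)}R-n-O(1/m)=\frac{nW}R-O(1/m).$$

As $|T|$ is an integer, $|T|\ge\lceil nW/R\rceil$ for large $m$.

*Part 2.* Use the construction of Theorem 4.3, in which $\lambda=mR/n$. Each query needs the same $\Delta$ static values, whose sum is $W/\lambda$. Put the $l$-th value of $q_j$ in document $j+l\pmod N$. Within a query these documents are distinct, because $\Delta\le N$. Each document receives each value $m/N$ times, for a total of $nW/(RN)\le1$. ∎

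**Proof of Proposition 4.6.** Assign the values $t_1,\dots,t_K\le p$ cyclically. Every publisher spends $B\sum_kt_k=1$. The $k$-th publisher processed in a query has value $t_k$ and, by induction, receives rank $k$. Tied values correspond to equal weights, so each publisher earns $mA/n$. Under any deviation, a value $x$ earns at most $(mA/n)x$. No deviation is therefore profitable. ∎

## C Omitted Proofs from Section 5

**Proof of Theorem 5.1.** Choose $\eta>0$ with $(1+\eta)a_2\le1$ and $(1+\eta)nA\le N'$. In every query, place the $K$ static values

$$\frac1B,\quad\frac{(1+\eta)a_2}B,\quad\dots,\quad\frac{(1+\eta)a_K}B.$$

Distribute them among $N'$ documents as in Theorem 4.5. Each document has total value at most $(1+\eta)nA/N'\le1$.

To reach rank $k\le K$, a publisher needs at least the $k$-th of these values. So a value $x>0$ earns at most $Bx$ in expectation. Equality holds exactly when $x=1/B$ and she is certain to be first.

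Call a query *open* for $i$ if no other publisher has value at least $1/B$ there. Then $U_i\le B$, with equality exactly when $d_i$ has value $1/B$ in $B$ open queries. The other publishers can close at most $(n-1)B$ queries, so at least $B$ are open. The best responses are therefore precisely these documents.

After $i$ moves, her $B$ queries are closed for everyone else, and later movers put value zero there. She keeps utility $B$ and never moves again. The sequence thus ends within $n$ steps. At its end all publishers have utility $B$, so they hold disjoint sets of $B$ queries, which cover all $m$ queries. ∎

## D Omitted Proofs from Section 6

**Proof of Theorem 6.1.** For the upper bound we may assume $X\ge m$, since $\Phi\ge1$. Lemma 4.1 then gives

$$\Gamma\le(\alpha+\delta-1)X.\tag{5}$$

Let $y_1\in[0,1]$ be the leader's exposure, averaged over the queries. For $2\le k\le K$, let $y_k$ be the fraction of queries with a follower at rank $k$. Then $X=m\sum_ka_ky_k$ and $\Gamma\ge m\sum_kg_ky_k$. By (5), $y$ is feasible for $\Phi(\alpha+\delta)$.

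For the lower bound, let $y$ be optimal for $\Phi(\alpha)$. It has $y_k=1$ at every free rank, since raising such a coordinate preserves feasibility. Round each $y_k$ to a multiple $y'_k$ of $1/B$, upward if $g_k\le(\alpha-1)a_k$ and downward otherwise. This preserves feasibility and lowers the objective by at most $A/B$.

Apply Lemma 4.2 with $S_b=\{k\le K:b\le By'_k\}$. Feasibility of $y'$ says that $\lambda\le\alpha\mu$, so we obtain an $\alpha$-equilibrium. Its exposure is

$$X=n\mu\ge nB\big(\Phi(\alpha)-A/B\big)\ge m\,\Phi(\alpha)-2nA.$$

Finally, $\Phi$ is non-decreasing. It is also right-continuous, because any limit point of optimal solutions for $\alpha'\downarrow\alpha$ is feasible for $\alpha$. Since $\delta\to0$, the limit follows. ∎

**Proof of Corollary 6.2.** In both cases $X=mA\ge m$, so (5) holds. In the first case $\Gamma=m\sum_{k=2}^{K+1}g_k=m$, and in the second $\Gamma\ge m(1-a_K)$. This gives the two inequalities.

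For the constructions, use Lemma 4.2. Taking $S_b=\{1,\dots,K+1\}$ uses no static documents and gives $\lambda/\mu=(1+A)/A$. Taking $S_b=\{1,\dots,K\}$ gives an invisible enrichment with $\lambda/\mu=(1+A-a_K)/A$. ∎

## E Omitted Proofs from Section 7

**Proof of Theorem 7.1.** *Part 1.* Define $V_i$, $\lambda_i$ and $\sigma_{ij}$ with $v_{ij}u_{ij}$ in place of $u_{ij}$. These functions take values in $[0,1]$, so the proof of Lemma 3.2 is unchanged. Put

$$\rho_{ij}=\sigma_{ij}+\lambda_id_i^j-v_{ij}a_{k_{ij}}\ge0.$$

In equilibrium, $\mathbb E\sum_{i,j}\rho_{ij}\le\sum_i(V_i-U_i)\le\kappa n$.

Let $M$ be the number of queries that display a publisher. If $M\le n$, the claim is immediate, so assume $M>n$. We first show that the multipliers are comparable.

Some publisher $i_0$ has $U_{i_0}\le MA/n$. By (1), copying $d_i$ shows that $V_{i_0}\ge vU_i$. Hence, for every $i$,

$$\lambda_i\le V_i\le\frac{MA/n+\kappa}v+\kappa\le\frac{(A+2\kappa)M}{vn}=L\cdot\frac{va_KM}{2n}.$$

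Since $n\ge L$, this also gives $V_i\le va_KM/2$.

The leaders' values in the $M$ queries sum to at most $n$. Applying (1) to these values gives

$$V_i\ge\sum_j\sigma_{ij}\ge va_KM-\lambda_in.$$

Thus $\lambda_i\ge va_KM/(2n)$, and so $\lambda_{i'}\le L\lambda_i$ for all $i,i'$.

Now suppose that $i$ and $i'$ hold ranks $k-1$ and $k\le K+1$ in $q_j$. Let $z=d_i^j-d_{i'}^j\ge0$. Applying (1) to each at the other's value gives

$$\rho_{ij}\ge\lambda_iz,\qquad\rho_{i'j}\ge vg_k-\lambda_{i'}z.$$

Hence $L\rho_{ij}+\rho_{i'j}\ge v\gamma$. As $L\ge1$, each such query contributes at least $v\gamma/L$ to $\sum_{i,j}\rho_{ij}$, for every outcome of the tie-breaking. There are therefore at most $L\kappa n/(v\gamma)$ such queries.

*Part 2.* Let $\varepsilon=\gamma/2\le1/2$, and define

$$\theta_l=\varepsilon^{2l-2}\ \ (1\le l\le h+1),\qquad c_l=\varepsilon\theta_l\ \ (1\le l\le h),\qquad\lambda=B\sum_{l=1}^hc_l.$$

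Assign roles $1,\dots,h$ cyclically. The publisher $i$ in role $l$ of $q_j$ has $v_{ij}=\theta_l$ and value $c_l/\lambda\le p$. One static document has the same value in $q_j$. Publishers without a role in $q_j$ have $v_{ij}=\theta_{h+1}\ge v$ and value zero. Role $l$ then obtains rank $2l-1\le K$, and each publisher spends exactly $1$.

We claim that in each query, every publisher's value $x$ maximizes her payoff there minus $\lambda x$. Consider role $l\le h$.

- If $\lambda x<c_l$, she falls to rank $2l$ or below. She loses at least $\gamma\theta_l$ and saves at most $c_l<\gamma\theta_l$.
- If $\lambda x\ge c_l$, and either $l=1$ or $\lambda x<c_{l-1}$, her rank is unchanged and she saves nothing.
- If $l>1$ and $\lambda x\ge c_{l-1}$, she gains at most $\theta_l$ and pays at least $(1/\varepsilon-\varepsilon)\theta_l>\theta_l$ more.

A publisher without a role is displayed only if $\lambda x\ge c_h$, because $2h\ge K$. This cost is at least $\theta_{h+1}/\varepsilon$, which exceeds her possible gain. The claim follows.

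Summing over the queries, every document $d$ satisfies

$$U_i(d,s_{-i})-\lambda\sum_jd^j\le U_i(s)-\lambda.$$

Since $\sum_jd^j\le1$, no deviation is profitable. ∎
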